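# Sharp Bounds for Constrained Maximization of Lattice Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a monotone submodular function on $\{0,\dots,k-1\}^n$ over a discrete polymatroid is well understood when the function has diminishing returns (DR). Without DR, Sahin, Buhmann and Krause guarantee the value $(1-1/e)\mathrm{OPT}-\lambda(nk^2/4+n)$, where $\lambda$ bounds the second differences along coordinates. We reduce the additive loss to the smaller of $(1-1/e)B$ and $\lambda nk^2/11$, where $B=\lambda\sum_i\binom{o_i}{2}$ for an optimal solution $o$. The first term has no explicit dependence on $n$ or $k$, and we prove that its coefficient is optimal. We also treat the range in which additive bounds are vacuous. When $B\le\kappa\,\mathrm{OPT}$, the best ratio attainable with polynomially many queries is $(1-1/e)(1-\kappa)+O(\kappa^{3/2})$ for small $\kappa$ and $1/(3\sqrt\kappa+O(1))$ for large $\kappa$. The lower bounds are unconditional.

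## 1. Introduction

Submodular functions on the integer lattice model selection problems in which an item can be used several times, such as budget allocation (Alon et al., 2012; Soma et al., 2014) and experimental design with repetitions (Sahin et al., 2020b).

Lattice submodularity controls only the interaction between different coordinates. A function that is also concave along each coordinate is called *DR-submodular*. Monotone functions of this kind admit a $(1-1/e-\varepsilon)$-approximation over polymatroids (Ene and Nguyen, 2016; Soma and Yoshida, 2018). Without DR, most results concern a box (Gottschalk and Peis, 2015; Niazadeh et al., 2018) or a single budget (Soma et al., 2014; Kuhnle et al., 2018; Feldman and Karbasi, 2020).

The closest work to ours is that of Sahin et al. (2020b), who consider discrete polymatroid constraints. They maximize the Generalized Multilinear Extension (GME) and round the mean of the resulting distribution. The explicit form of their Theorem 1 guarantees the value

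$$(1-1/e)\,\mathrm{OPT}-\lambda\,(nk^2/4+n). \tag{1}$$

The problem can also be written as submodular matroid $(k-1)$-parity, with a block of $\ell$ copies of $i$ for each element $i$ and level $\ell$. For fixed $k$, the algorithm of Singer and Thiery (2026) then gives an approximation factor of $k/2+o(k)$. For matroid parity with linear weights, Hajiaghayi and Mittal (2026) obtain the optimal factor $(1/4+o(1))k$.

The bound (1) deteriorates whenever elements or levels are added, even if the optimum never uses them. The parity bounds do not improve as the function approaches DR-submodularity. We show that the loss is governed by $B(o)=\lambda\sum_i\binom{o_i}{2}$, where $o$ is an optimal solution. Our contributions are the following.

- We replace the loss in (1) by $\min\{(1-1/e)B(o),\ \lambda nk^2/11\}$ (Theorem 1).
- We show that a greedy algorithm has ratio $1/(3\sqrt\kappa+3/2)$ when $B(o)\le\kappa\,\mathrm{OPT}$ and $\kappa\ge1$ (Theorem 2 and Corollary 2.1).
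- We prove that the coefficient $1-1/e$ of $B(o)$ and the coefficient $3$ of $\sqrt\kappa$ are both optimal (Theorems 3 and 4).

## 2. Problem Setting

Let $|V|=n$ and $K=k-1\ge1$. A function $f:\{0,\dots,K\}^V\to\mathbb R$ is *lattice submodular* if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y$. Throughout, $f$ is lattice submodular and monotone, with $f(0)=0$.

We write $e_i$ for a unit vector and $(x_{-i},\ell)$ for $x$ with coordinate $i$ set to $\ell$. We also write $x(S)=\sum_{i\in S}x_i$, $|x|=x(V)$ and $t^+=\max\{t,0\}$. Two standard consequences of the definition are

$$f(x_{-i},b)-f(x_{-i},a)\ \ge\ f(y_{-i},b)-f(y_{-i},a)\qquad(x\le y,\ a\le b), \tag{2}$$

$$f(o)\ \le\ f(x\vee o)\ \le\ f(x)+\sum_{i\in V}\big[f(x\vee o_ie_i)-f(x)\big]. \tag{3}$$

### Discrete Polymatroids

A *discrete polymatroid* is a nonempty down-closed set $\mathcal M\subseteq\{0,\dots,K\}^V$ with the augmentation property: if $x,y\in\mathcal M$ and $|x|<|y|$, then $x+e_i\in\mathcal M$ for some $i$ with $x_i<y_i$. We use the following classical facts (Edmonds, 1970; Herzog and Hibi, 2002).

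- Discrete polymatroids are exactly the sets $\{x\in\mathbb Z_+^V:x(S)\le r(S)\text{ for all }S\}$, where the *rank function* $r$ is integer valued, monotone and submodular, with $r(\emptyset)=0$.
- The same inequalities describe $\mathcal P=\mathrm{conv}(\mathcal M)$. The intersection of $\mathcal P$ with an integer box has integer vertices.
- The greedy algorithm maximizes any nonnegative linear function over $\mathcal M$.

A *partition constraint* is the special case in which $V$ is divided into groups and each group has its own budget.

We put $r_i=r(\{i\})$, discard the elements with $r_i=0$, and let $\mu=\max_if(r_ie_i)$. Algorithms use a value oracle for $f$ and a membership oracle for $\mathcal M$. As in Sahin et al. (2020b), "polynomial" means polynomial in $n$ and $k$.

## 3. Maximizing Lattice Submodular Functions Over a Discrete Polymatroid

Our goal is to approximate $\mathrm{OPT}=\max_{x\in\mathcal M}f(x)$. We first restrict the GME to two families of distributions, then maximize and round each restriction, and then bound the loss. Finally, we turn to functions that are far from DR-submodular. The proofs are in the appendices.

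### 3.1. Two Restrictions of the GME and their Properties

The GME (Sahin et al., 2020a) is the expectation of $f$ under a product distribution.

**The local extension:** For $y\in[0,K]^V$, let $R$ have independent coordinates with $R_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ and $\mathbb ER_i=y_i$. Put $F_{\rm L}(y)=\mathbb Ef(R)$. Soma and Yoshida (2018) introduced this extension for DR-submodular functions. It is monotone, and it is multilinear on each unit cube.

**The Poisson extension:** Let $\rho=(\rho_{i\ell})\ge0$ be indexed by $i\in V$ and $1\le\ell\le r_i$. Activate each pair $(i,\ell)$ independently with probability $1-e^{-\rho_{i\ell}}$. Let $Z_i$ be the largest active level of $i$, or $0$ if there is none. Put $F_{\rm P}(\rho)=\mathbb Ef(Z)$ and $T(\rho)_i=\sum_\ell\ell\rho_{i\ell}$. This parametrization comes from the continuous greedy literature (Calinescu et al., 2011; Feldman et al., 2011).

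**Proposition 1.** *Suppose that $0\le y_i<r_i$ for all $i$, and let $\rho\ge0$. The right partial derivatives are*

$$\partial_iF_{\rm L}(y)=\mathbb E\big[f(R_{-i},\lfloor y_i\rfloor+1)-f(R_{-i},\lfloor y_i\rfloor)\big],\qquad \partial_{i\ell}F_{\rm P}(\rho)=\mathbb E\big[f(Z\vee\ell e_i)-f(Z)\big].$$

*The random variables in brackets lie in $[0,\mu]$. The second derivatives of $F_{\rm P}$, and those of $F_{\rm L}$ on the cube $\lfloor y\rfloor+[0,1]^V$, are at most $\mu$ in absolute value.*

### 3.2. Maximizing and Rounding the Extensions

**Rounding:** The rounding procedure of Soma and Yoshida (2018) stays inside one unit cube, so it does not need DR.

**Proposition 2.** *Given $y\in\mathcal P$, one can compute in polynomial time a random vector $\mathrm{Round}(y)\in\mathcal M$ with $\mathbb Ef(\mathrm{Round}(y))\ge F_{\rm L}(y)$.*

**Solving the relaxations:** Algorithm 1 runs continuous greedy on both extensions. Each linear subproblem is solved by the polymatroid greedy algorithm.

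> **Algorithm 1** Continuous Greedy on Two Extensions
>
> **Input:** $f$, $\mathcal M$, number of iterations $J$
>
> Set $y\leftarrow0$ and $\rho\leftarrow0$. Repeat $J$ times:
>
> 1. Compute estimates $\hat g_i$ of $\partial_iF_{\rm L}(y)$ and $\hat g_{i\ell}$ of $\partial_{i\ell}F_{\rm P}(\rho)$, each an average of $J^2$ independent samples.
> 2. Choose $v\in\mathcal M$ maximizing $\sum_iv_i\hat g_i$, and set $y\leftarrow y+v/J$.
> 3. For each $i$, choose $\ell_i$ maximizing $\hat g_{i\ell}/\ell$.
> 4. Choose $u\in\mathcal M$ maximizing $\sum_iu_i\hat g_{i\ell_i}/\ell_i$, and increase each $\rho_{i\ell_i}$ by $u_i/(\ell_iJ)$.
>
> **Output:** the better of $\mathrm{Round}(y)$ and $\mathrm{Round}(T(\rho))$

At the end, $y$ and $T(\rho)$ are averages of $J$ points of $\mathcal M$, so both lie in $\mathcal P$.

**Enumeration:** A standard device absorbs the discretization error. For every $j\in V$ and $1\le\ell\le r_j$, we fix $x_j=\ell$ and run Algorithm 1 with $J=9n^3K^2$ on the remaining coordinates. The objective of this run is $f(x+\ell e_j)-f(\ell e_j)$, and its discrete polymatroid is $\{x:x_j=0,\ x+\ell e_j\in\mathcal M\}$. We add $\ell e_j$ to its output and return the best vector over all runs.

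### 3.3. Distance to a DR-submodular Function

Following McMeel and Parpas (2019) and Sahin et al. (2020b), let $\lambda$ be the least nonnegative number such that

$$f(x+2e_i)-2f(x+e_i)+f(x)\le\lambda$$

whenever the three points lie in the domain. Define

$$B(x)=\lambda\sum_{i\in V}\binom{x_i}{2}.$$

The function $f-B$ is DR-submodular, although it need not be monotone or nonnegative. The parameter $\lambda$ enters the two relaxations at different stages. It affects the ascent of $F_{\rm L}$ and the rounding of $F_{\rm P}$.

**Proposition 3.**

1. *If $o\in\mathcal M$ and $0\le y_i<r_i$ for all $i$, then $\langle\nabla F_{\rm L}(y),o\rangle\ge f(o)-B(o)-F_{\rm L}(y)$.*
2. *If $T(\rho)\in\mathcal P$, then $F_{\rm L}(T(\rho))\ge F_{\rm P}(\rho)-\lambda nk^2/11$.*

### 3.4. Bounding the Loss

**Theorem 1.** *Algorithm 1 with enumeration runs in polynomial time and returns $X\in\mathcal M$ such that, for every $o\in\mathcal M$,*

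$$\mathbb Ef(X)\ \ge\ \Big(1-\frac1e\Big)f(o)-\min\Big\{\Big(1-\frac1e\Big)B(o),\ \frac{\lambda nk^2}{11}\Big\}. \tag{4}$$

The proof is in Appendix B. The algorithm does not use the value of $\lambda$. The second term of the minimum improves (1) on every instance with $\lambda>0$. The first term gives a multiplicative guarantee.

**Corollary 1.1.** *If an optimal solution $o$ satisfies $B(o)\le\kappa\,\mathrm{OPT}$, then $\mathbb Ef(X)\ge(1-1/e)(1-\kappa)\,\mathrm{OPT}$.*

**Example:** The algorithm of Sahin et al. (2020b) does not satisfy (4). Let $k=3$ and $V=\{a_1,b_1,\dots,a_m,b_m\}$. Let $r$ be the coverage function in which $a_i$ covers $\{0,i\}$ and $b_i$ covers $\{i\}$. Take

$$f(x)=\sum_i\big(3\cdot\mathbf 1[x_{a_i}=2]+x_{b_i}\big).$$

The GME is linear here, and every maximizer spends the whole rank $m+1$ on the elements $a_i$. At most one of them can reach level $2$ in a feasible integer vector, so the rounded value is at most $3$. The indicator vector of $\{b_1,\dots,b_m\}$ has $B=0$, so Theorem 1 guarantees $(1-1/e)m$.

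### 3.5. Functions Far from DR-submodularity

For $\kappa\ge1$ we use the greedy rule with multi-unit steps, which Alon et al. (2012) and Soma et al. (2014) applied to a single budget.

> **Algorithm 2** Density Greedy
>
> Set $x\leftarrow0$. While some $i\in V$ and $\ell\ge1$ satisfy $x+\ell e_i\in\mathcal M$, choose such a pair maximizing the *density* $[f(x+\ell e_i)-f(x)]/\ell$, and set $x\leftarrow x+\ell e_i$.
>
> **Output:** $x$

**Theorem 2.** *For every $o\in\mathcal M$ and $\gamma\in[0,1/2]$, the output of Algorithm 2 satisfies*

$$(1+\gamma)f(x)\ \ge\ \gamma f(o)-\tfrac43\gamma^3B(o).$$

The proof is in Appendix C. It extends to polymatroids and non-separable objectives the charging argument that Cardinal and Dumeunier (2008) use for set cover with general costs. Taking $\gamma=1/(2\sqrt\kappa)$ gives the following bound.

**Corollary 2.1.** *If $\kappa\ge1$ and an optimal solution $o$ satisfies $B(o)\le\kappa\,\mathrm{OPT}$, then $f(x)\ge\mathrm{OPT}/(3\sqrt\kappa+3/2)$.*

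## 4. Lower Bounds

Call an instance *$\kappa$-bounded* if some optimal solution $o$ satisfies $B(o)\le\kappa\,\mathrm{OPT}$. Let $\alpha^*(\kappa)$ be the supremum of the expected ratios that randomized algorithms with polynomially many queries can guarantee on $\kappa$-bounded instances. Computation between queries is unrestricted.

**Theorem 3.** *For $0<\kappa\le1/100$,*

$$\alpha^*(\kappa)\le(1-1/e)(1-\kappa)+15\kappa^{3/2}.$$

*This holds even for explicitly given partition constraints.*

Letting $\kappa\to0$ shows that no such algorithm guarantees $(1-1/e)f(o)-cB(o)$ with a constant $c<1-1/e$. In the hard instance, the optimum gives the entire budget of a few hidden groups to single elements. An algorithm that does this in the wrong groups loses more from the DR part of the objective than it gains from the convex part.

**Theorem 4.** *For $\kappa>1$, we have $\alpha^*(\kappa)\le1/(3\sqrt\kappa-3)$. Moreover, there is an absolute constant $c>0$ such that no algorithm with polynomially many queries guarantees $(1-1/e)\mathrm{OPT}-c\lambda nk^2$.*

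Both proofs are in Appendix D. Combining these theorems with Corollaries 1.1 and 2.1 gives matching bounds at both ends of the range.

**Corollary 4.1.** *We have $\alpha^*(\kappa)=\Theta\big(1/(1+\sqrt\kappa)\big)$ for all $\kappa\ge0$. More precisely,*

$$0\le\alpha^*(\kappa)-(1-1/e)(1-\kappa)\le15\kappa^{3/2}\qquad(0<\kappa\le1/100),$$

$$3\sqrt\kappa-3\le1/\alpha^*(\kappa)\le3\sqrt\kappa+3/2\qquad(\kappa\ge1).$$

## 5. Conclusion

Over a discrete polymatroid, the cost of giving up diminishing returns is governed by $B$ evaluated at an optimal solution. We determined the resulting approximation ratio up to a constant factor for every $\kappa$, with sharp constants as $\kappa\to0$ and $\kappa\to\infty$.

We have not determined $\alpha^*(\kappa)$ exactly for intermediate $\kappa$, and we do not claim that the constant $1/11$ is optimal. Our lower bounds let $k$ grow polynomially with $n$, so they leave room for better bounds at fixed $k$. For instance, the parity bounds are stronger when $\kappa$ is much larger than $k^2$. Non-monotone objectives are not treated here.

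## Appendix A. Proofs of the Propositions

**Proof of Proposition 1.** The formula for $F_{\rm L}$ follows from multilinearity. Differentiating $F_{\rm P}$ gives

$$e^{-\rho_{i\ell}}\big(\mathbb E[f(Z)\mid(i,\ell)\text{ active}]-\mathbb E[f(Z)\mid(i,\ell)\text{ inactive}]\big),$$

which equals the stated expression. Both brackets are increments of $f$ along coordinate $i$ between levels in $[0,r_i]$. By (2) and monotonicity, they lie in $[0,\mu]$.

The derivative formulas hold for any function in place of $f$. Applying them twice writes each nonzero second derivative as an expected difference of two numbers in $[0,\mu]$. ∎

**Proof of Proposition 2.** Let $E$ be the set of fractional coordinates of $y$. The sets $S\subseteq E$ with $\lfloor y\rfloor+\mathbf 1_S\in\mathcal M$ form a matroid. Its polytope contains $y-\lfloor y\rfloor$, because $\mathcal P\cap[\lfloor y\rfloor,\lceil y\rceil]$ has integer vertices. The set function $S\mapsto f(\lfloor y\rfloor+\mathbf 1_S)$ is submodular, and its multilinear extension at $y-\lfloor y\rfloor$ equals $F_{\rm L}(y)$.

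Given a point of a matroid polytope, randomized pipage rounding returns in polynomial time an independent set whose expected value under any submodular function is at least the multilinear extension at that point (Calinescu et al., 2011; Vondrák, 2013). This gives the claim. ∎

The next lemma is used for both Proposition 3 and Theorem 2.

**Lemma 1.** *Let $\Delta_1,\dots,\Delta_L\ge0$ satisfy $\Delta_{\ell+1}\le\Delta_\ell+\lambda$. Let $w_1,\dots,w_L$ have nonpositive sum, and suppose that no positive term precedes a negative term. With $W_a=\sum_{\ell>a}w_\ell$,*

$$\sum_{\ell=1}^Lw_\ell\Delta_\ell\le\lambda\sum_{a=1}^{L-1}W_a^+ .$$

*Proof.* We claim that $w_\ell\le W_{\ell-1}^+-W_\ell^+$. If $w_\ell\le0$, this follows from $W_{\ell-1}=W_\ell+w_\ell$. If $w_\ell>0$, then $W_\ell\ge0$ and equality holds. Since $W_0^+=W_L^+=0$, summation by parts bounds the left side by $\sum_aW_a^+(\Delta_{a+1}-\Delta_a)$. ∎

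**Proof of Proposition 3, part 1.** Apply (3) with $x=R$. Fix $i$ and put $a=\lfloor y_i\rfloor$. If $o_i\le a$, the $i$th term of (3) vanishes. Otherwise $a\le R_i\le o_i$, and the term is at most

$$f(R_{-i},o_i)-f(R_{-i},a)\le(o_i-a)\big[f(R_{-i},a+1)-f(R_{-i},a)\big]+\lambda\binom{o_i-a}{2}.$$

The bracket is nonnegative. In both cases, the expectation of the term is therefore at most $o_i\,\partial_iF_{\rm L}(y)+\lambda\binom{o_i}2$. Summing over $i$ proves the claim. ∎

**Proof of Proposition 3, part 2.** Let $y=T(\rho)$, and take $R$ independent of $Z$. Replace the coordinates $Z_i$ by $R_i$ one at a time. It suffices to show that each replacement decreases the expectation of $f$ by at most $\lambda k^2/11$.

Consider the replacement of coordinate $i$. Let $\varphi(\ell)$ be the expectation of $f$ with this coordinate fixed at $\ell$. The increments $\Delta_\ell=\varphi(\ell)-\varphi(\ell-1)$ satisfy the hypothesis of Lemma 1. The decrease equals

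$$\sum_{\ell=1}^Kw_\ell\Delta_\ell,\qquad w_\ell=\Pr[Z_i\ge\ell]-\Pr[R_i\ge\ell].$$

We have $\Pr[Z_i\ge\ell]=1-e^{-\nu_\ell}$, where $\nu_\ell=\sum_{j\ge\ell}\rho_{ij}$ and $\sum_\ell\nu_\ell=y_i$. Hence $\sum_\ell w_\ell\le0$. Also, $w_\ell\le0$ for $\ell\le\lfloor y_i\rfloor$ and $w_\ell\ge0$ for $\ell\ge\lfloor y_i\rfloor+2$. Thus Lemma 1 applies.

Put $\eta=y_i/K\in[0,1]$ and $p=1-e^{-\eta}$. The numbers $1-e^{-\nu_\ell}$ are nonincreasing in $\ell$, and their average is at most $p$ by concavity. Therefore

$$W_a\le h(a):=p(K-a)-(y_i-a)^+ .$$

With $a_0=(y_i-pK)/(1-p)$, we have, for all real $a$,

$$h(a)^+=(1-p)(a-a_0)^+-(a-y_i)^++p(a-K)^+. \tag{5}$$

This is a triangle of height $p(K-y_i)$ and base $(K-y_i)/(1-p)$. Its area is $\frac12K^2(e^\eta-1)(1-\eta)^2$.

The function $(e^\eta-1)(1-\eta)^2$ attains its maximum on $[0,1]$ where $e^\eta(1+\eta)=2$. At that point $\eta>0.374$, and the value is $(1-\eta)^3/(1+\eta)<0.18$. So the area is at most $0.09K^2$.

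The sum $\sum_{a\in\mathbb Z}h(a)^+$ is the integral of the linear interpolant of $h^+$ at the integers. Interpolating a function $(a-c)^+$ adds an area between $0$ and $1/8$. The positive coefficients in (5) sum to $1$, so

$$\sum_aW_a^+\le0.09K^2+\frac18\le\frac{(K+1)^2}{11}.\qquad∎$$

## Appendix B. Proof of Theorem 1

**One run.** Fix $o\in\mathcal M$ and put $\varepsilon=3n^2K^2\mu/J$. We first show that the final iterates of Algorithm 1 satisfy

$$\mathbb EF_{\rm L}(y)\ge(1-1/e)\big(f(o)-B(o)\big)-\varepsilon,\qquad\mathbb EF_{\rm P}(\rho)\ge(1-1/e)f(o)-\varepsilon. \tag{6}$$

We treat the two cases together.

- For $F=F_{\rm L}$, put $v^*=o$ and $\beta=f(o)-B(o)$.
- For $F=F_{\rm P}$, let $v^*$ be the indicator of the pairs $(i,o_i)$ with $o_i>0$, and put $\beta=f(o)$.

We may assume $\beta\ge0$, since $F\ge0$.

Consider an iteration with current point $z$, gradient $g$, estimate $\hat g$ and update $z+v/J$. Fewer than $J$ updates have been made, so $y_i<r_i$ for all $i$. Proposition 3 in the first case, and (3) with Proposition 1 in the second, give

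$$\langle g,v^*\rangle\ge\beta-F(z).$$

The choice of direction ensures that $\langle\hat g,v\rangle\ge\langle\hat g,v^*\rangle$. There are at most $nK$ coordinates, so $\mathbb E\|\hat g-g\|_1\le nK\mu/J$. Since $\|v-v^*\|_\infty\le K$, we obtain, conditionally on $z$,

$$\mathbb E\langle g,v\rangle\ge\beta-F(z)-nK^2\mu/J.$$

We have $\|v\|_1\le nK$. Taylor's theorem and Proposition 1 give

$$F(z+v/J)-F(z)\ge\langle g,v\rangle/J-n^2K^2\mu/(2J^2),$$

except possibly when $F=F_{\rm L}$ and the update changes $\lfloor y\rfloor$. There are at most $nK$ such exceptional iterations. In each of them, monotonicity gives

$$F(z+v/J)-F(z)\ge0\ge\langle g,v\rangle/J-nK\mu/J.$$

Let $a_t$ be the expectation of $F$ after $t$ iterations. We have shown that

$$a_{t+1}\ge(1-1/J)a_t+\beta/J-\varepsilon_t,\qquad\varepsilon_t\ge0,\qquad\sum_t\varepsilon_t\le\varepsilon.$$

Since $a_0=0$ and $(1-1/J)^J\le1/e$, this proves (6). By Propositions 2 and 3, one run satisfies (4) up to an additional loss of $\varepsilon$.

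**Enumeration.** The returned vector always has value at least $\mu$, so we may assume $f(o)>\mu$. By (3) with $x=0$, some $j$ satisfies $a:=f(o_je_j)>\mu/n$.

Consider the run that fixes $x_j=o_j$. Its parameters $\lambda$ and $\mu$ are at most the original ones, so its error $\varepsilon$ is at most $\mu/(3n)<a/e$. The vector $o-o_je_j$ is feasible for this run and has value $f(o)-a$. Writing $\Lambda$ for the minimum in (4), we get

$$\mathbb Ef(X)\ge a+(1-1/e)(f(o)-a)-\Lambda-a/e=(1-1/e)f(o)-\Lambda.\qquad∎$$

## Appendix C. Proof of Theorem 2

**Thresholds.** The densities of successive steps are nonincreasing. If two consecutive steps use different coordinates, the second move was already available at the first step, with at least the same gain by (2). If they use the same coordinate, their combination was available at the first step. In both cases, the greedy choice gives the claim.

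Let $x$ be the output. For $\tau>0$, let $x^\tau$ be the vector reached after all steps of density greater than $\tau$. Every feasible move from $x^\tau$ has density at most $\tau$. The total gain of the steps on coordinate $i$ is $G_i=\int_0^\infty x_i^\tau\,d\tau$, and $\sum_iG_i=f(x)$.

Define $\psi_i(\ell)=f(x_{-i},\ell)-f(x_{-i},0)$ and $I=\{i:o_i>x_i\}$. By (2) and (3),

$$G_i\ge\psi_i(x_i),\qquad f(o)-f(x)\le\sum_{i\in I}\psi_i(o_i). \tag{7}$$

**Charging.** Fix $\tau>0$. Repeated augmentation gives $z\in\mathcal M$ with $x^\tau\le z\le x^\tau\vee o$ and $|z|\ge|o|$. Hence

$$\sum_i(o_i-z_i)^+\le\sum_i(z_i-o_i)^+\le\sum_{i\notin I}x_i^\tau .$$

Consider a pair $(i,s)$ with $x_i<s\le o_i$ and $[\psi_i(s)-\psi_i(x_i)]/s>\tau$. By (2) and monotonicity, raising coordinate $i$ of $x^\tau$ to $s$ has density greater than $\tau$. That move is therefore infeasible, which forces $s>z_i$. So there are at most $\sum_{i\notin I}x_i^\tau$ such pairs. Integrating over $\tau$ yields

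$$\sum_{i\in I}\sum_{s=x_i+1}^{o_i}\frac{\psi_i(s)-\psi_i(x_i)}{s}\le\sum_{i\notin I}G_i .$$

Add the inequalities $\psi_i(x_i)\le G_i$ for $i\in I$. Using $s\le o_i$ and the monotonicity of $\psi_i$, we obtain

$$f(x)\ge\sum_{i\in I}\frac1{o_i}\sum_{s=1}^{o_i}\psi_i(s). \tag{8}$$

**One coordinate.** Fix $i\in I$. Put $L=o_i$ and $\Delta_\ell=\psi_i(\ell)-\psi_i(\ell-1)$. Then

$$\gamma\psi_i(L)-\frac1L\sum_{s=1}^L\psi_i(s)=\sum_{\ell=1}^Lw_\ell\Delta_\ell,\qquad w_\ell=\gamma-\frac{L-\ell+1}{L}. \tag{9}$$

The weights increase with $\ell$, and their sum is nonpositive because $\gamma\le1/2$. Thus Lemma 1 applies, with

$$W_{L-j}=\frac{j(\sigma-j)}{2L},\qquad\sigma=2\gamma L-1\le2\gamma(L-1).$$

If $\sigma\le1$, then (9) is nonpositive. Otherwise, put $q=\lfloor\sigma\rfloor$. The inequality of arithmetic and geometric means gives

$$\sum_{j\ge1}j(\sigma-j)^+=\frac{q(q+1)(3\sigma-2q-1)}6\le\frac{\sigma^3}6 .$$

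In both cases, (9) is at most $\lambda(2\gamma)^3(L-1)^3/(12L)\le\frac43\gamma^3\lambda\binom L2$. Summing over $I$ and using (7) and (8), we conclude that

$$\gamma\big(f(o)-f(x)\big)-f(x)\le\tfrac43\gamma^3B(o).\qquad∎$$

## Appendix D. Proofs of the Lower Bounds

### D.1. Hiding a Set

Our building block is the product function of Mirrokni et al. (2008); see also Vondrák (2013). We flatten it near the diagonal by a shift, in the manner of Dughmi and Vondrák (2011).

Fix $\delta\in(0,1/2)$. Let $A\subset E$ be finite sets such that $q=|E|/|A|\ge2$ is an integer. For $z\in[0,1]^E$, let $\bar z$, $\bar z_A$ and $\bar z_{E\setminus A}$ be the averages of $z$ over $E$, $A$ and $E\setminus A$.

**Lemma 2.** *There is a continuously differentiable function $\Gamma_A:[0,1]^E\to[0,1]$, depending only on $\bar z_A$ and $\bar z_{E\setminus A}$, such that:*

1. *its gradient is nonnegative and nonincreasing in $z$;*
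2. *$\Gamma_A(z)=\Gamma^0(z):=1-(1-\bar z)^q$ whenever $\bar z_A\le\bar z+\delta$;*
3. *$\bar z_A-\delta\le\Gamma_A(z)\le q\bar z$.*

*Proof.* Put $a=1-\bar z_A+\delta$ and $a'=1-\bar z_{E\setminus A}-\delta/(q-1)$. Then $a>0$ and $(a+(q-1)a')/q=1-\bar z$. Define

$$1-\Gamma_A(z)=\begin{cases}\big((a+(q-1)a')/q\big)^q&\text{if }a\ge a',\\ a\,(a')^{q-1}&\text{if }a\le a'.\end{cases}$$

The first case is equivalent to $\bar z_A\le\bar z+\delta$, which proves part 2.

On the boundary $a=a'$, both expressions have value $a^q$ and gradient $(a^{q-1},(q-1)a^{q-1})$. On its own region, each expression is nonnegative and has nonnegative first and second partial derivatives in $(a,a')$. Since $a$ and $a'$ are affine and nonincreasing in $z$, part 1 follows. Together with $\Gamma_A(0)=0$, this also shows that the range lies in $[0,1]$.

All partial derivatives at $0$ equal $q/|E|$, so part 1 gives the upper bound in part 3. For the lower bound, $\Gamma_A(z)\ge\bar z\ge\bar z_A-\delta$ in the first case. In the second case $0<a'\le1$, so $\Gamma_A(z)\ge1-a=\bar z_A-\delta$. ∎

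If $z$ is fixed and $A$ is a uniformly random set of the given size, Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pr[\Gamma_A(z)\ne\Gamma^0(z)]\le\Pr[\bar z_A>\bar z+\delta]\le e^{-2\delta^2|A|}. \tag{10}$$

We use the standard indistinguishability argument. Suppose that, on each fixed query, a random oracle differs from a fixed reference oracle with probability at most $p$. Fix the random bits of an algorithm and consider its first $Q$ queries to the reference oracle. By a union bound, the algorithm receives the same first $Q$ answers from the random oracle with probability at least $1-Qp$.

### D.2. Proof of Theorem 3

**Parameters.** Put $d=\lfloor1/(5\sqrt\kappa)\rfloor\ge2$, and fix $0<b<d\kappa/(1-\kappa)$. Then $2bd\le1/9$ and $d\ge2/(15\sqrt\kappa)$. Fix a small $\delta>0$ and an integer $D\ge2$. Let $N\to\infty$ through multiples of $dD$, and put $K=N/D$.

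**The instance.** There are $N$ groups, each with budget $K$. Group $g$ consists of $D$ *heavy* elements and $d-1$ blocks $V_{g,1},\dots,V_{g,d-1}$ of $N$ *light* elements each. Thus $n$ and $k$ are polynomial in $N$. Choose the following uniformly at random:

- a partition of the groups into classes $C_1,\dots,C_d$ of size $N/d$;
- a subset $A_{g,c}\subset V_{g,c}$ of size $K$, for each $g$ and each $c<d$;
- a set $H$ consisting of one heavy element from each group of $C_d$.

Let $z_{g,c}(x)=\Gamma_{A_{g,c}}\big((\min\{x_i,1\})_{i\in V_{g,c}}\big)$ and $\lambda_0=bd/\big(N\binom K2\big)$. Define

$$f(x)=\sum_{c=1}^{d-1}\Gamma_{C_c}\big((z_{g,c}(x))_g\big)+\Gamma_H\big((x_i/K)_{i\text{ heavy}}\big)+\lambda_0\sum_{i\text{ heavy}}\binom{x_i}2 . \tag{11}$$

The exponent $q$ of Lemma 2 is $D$ for $A_{g,c}$, $d$ for $C_c$, and $dD$ for $H$.

Each term of (11) other than the last sum is monotone and DR-submodular. For $\Gamma_H$ this follows directly from Lemma 2. For the composed terms, let $x\le x'$ and add a unit to an element of $V_{g,c}$ in both vectors. Only $z_{g,c}$ changes, and it increases at least as much at $x$ as at $x'$. The outer gradient is nonnegative and nonincreasing, so the gain at $x$ is at least the gain at $x'$.

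The last sum is monotone and separable. Hence $f$ is normalized, monotone and lattice submodular, with $\lambda\le\lambda_0$.

For a feasible $x$, put $s_{g,c}=x(V_{g,c})/K$, and let $Kt_g$ be the number of units on the heavy elements of group $g$. Then $\sum_cs_{g,c}+t_g\le1$. Write $\langle\cdot\rangle$ for the average over groups. Since $\binom{Kt_g}2\le t_g^2\binom K2$, the last sum in (11) is at most $bd\langle t^2\rangle\le bd\langle t\rangle$.

**The optimum.** In each group $g\in C_c$ with $c<d$, put one unit on every element of $A_{g,c}$. Put $K$ units on every element of $H$. This vector is feasible, and Lemma 2 gives

$$\mathrm{OPT}\ge d(1-2\delta)+b. \tag{12}$$

For every feasible $x$, Lemma 2 also gives $z_{g,c}\le s_{g,c}$, and hence

$$f(x)\le d(1-\langle t\rangle)+1+bd\langle t\rangle .$$

Comparing this with (12) and using $b\le1/2$, every optimal solution has $d\langle t\rangle\le1+4d\delta$. Choose an optimal $o$ whose light coordinates are at most $1$. Then $B(o)\le b(1+4d\delta)$. Since $b<\kappa(d+b)$, the instance is $\kappa$-bounded for all sufficiently small $\delta$.

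**The reference function.** Obtain $f_0$ from (11) by replacing every $\Gamma$, including the inner ones, with the corresponding $\Gamma^0$. This function does not depend on the random choices.

For a fixed $x$, all arguments that occur in the evaluation of $f_0(x)$ are deterministic. Apply (10) to these arguments for the sets $A_{g,c}$ and $C_c$. For $H$, apply Hoeffding's inequality twice with deviation $\delta/2$, first to the choice of $C_d$ and then to the choices within its groups. A union bound gives $\Pr[f(x)\ne f_0(x)]\le e^{-\Omega(N)}$.

Count the output as one more query. An algorithm with polynomially many queries then has expected value at most $\max_{\mathcal M}f_0+o(1)$.

**The reference optimum.** For $s\in[0,1]$ we have $(1-s/D)^D\ge e^{-s}-1/D$, and the $d$th power is $d$-Lipschitz on $[0,1]$. So every feasible $x$ satisfies

$$f_0(x)\le d-U+bd\langle t^2\rangle+\frac{d^2}D,\qquad U=\sum_{c<d}\langle e^{-s_{g,c}}\rangle^d+e^{-d\langle t\rangle}.$$

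Put $\xi_g=t_g-1/d$. Two applications of Jensen's inequality over $c$, together with the budget constraints, give

$$\sum_{c<d}\langle e^{-s_{g,c}}\rangle^d\ge(d-1)\big\langle e^{-(1-t_g)/(d-1)}\big\rangle^d=\frac{d-1}e\big\langle e^{\xi_g/(d-1)}\big\rangle^d .$$

Now use $a^d\ge1+d(a-1)$ for $a\ge0$, and $e^u\ge1+u+u^2/3$ for $u\ge-1$. The last expression is at least

$$\frac1e\Big(d-1+d\langle\xi\rangle+\frac{\langle\xi^2\rangle}3\Big).$$

Also $e^{-d\langle t\rangle}\ge(1-d\langle\xi\rangle)/e$. The linear terms cancel, and therefore

$$U\ge\frac de+\frac{\langle\xi^2\rangle}9 .$$

On the other hand, $bd\langle t^2\rangle\le2bd\langle\xi^2\rangle+2b/d$. Since $2bd\le1/9$, we conclude that

$$\max_{\mathcal M}f_0\le(1-1/e)\,d+\frac{2b}d+\frac{d^2}D .$$

Divide by (12) and let $N\to\infty$. Then let $\delta\to0$ and $D\to\infty$, and finally $b/(d+b)\to\kappa$. This gives

$$\alpha^*(\kappa)\le(1-1/e)(1-\kappa)+2\kappa/d\le(1-1/e)(1-\kappa)+15\kappa^{3/2}.\qquad∎$$

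### D.3. Proof of Theorem 4

This time the objective is explicit and the set is hidden in the constraint. The comparison with a geometrically decreasing sequence follows Feige et al. (2004) and Cardinal and Dumeunier (2008).

**The instance.** Fix an integer $d\ge2$, and fix $\delta>0$ so small that $\theta=1-\kappa^{-1/2}-2\delta$ is positive. Let $m\to\infty$, and put $n=dm$, $L=n^2$ and $K=L+2n$. Choose $A\subset V$ uniformly among the sets of size $m$, and define

$$r(S)=\lfloor mL\,\Gamma_A(\mathbf 1_S)\rfloor+|S|(2n-|S|).$$

This function is integer valued and monotone, and $r(\emptyset)=0$. It is also submodular: taking floors changes a second difference by less than $2$, while the quadratic term has second differences $-2$. Lemma 2 gives $r(\{i\})\le K$. Let $\mathcal M$ be the discrete polymatroid with rank function $r$, and put

$$f(x)=\sum_i\varphi(x_i),\qquad\varphi(\ell)=\tfrac12\big((\ell-\theta L)^+\big)^2 .$$

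Then $f$ is normalized, monotone and lattice submodular, with $\lambda\le1$.

**The optimum.** By Lemma 2, $\Gamma_A$ is concave along nonnegative directions. Hence, for $S\subseteq A$,

$$\Gamma_A(\mathbf 1_S)=\Gamma_A\big(\tfrac{|S|}m\mathbf 1_A\big)\ge\tfrac{|S|}m(1-\delta).$$

It follows that $\lfloor(1-\delta)L\rfloor\mathbf 1_A$ is feasible, so

$$\mathrm{OPT}\ge(1-o(1))(1-\theta-\delta)^2\,mL^2/2. \tag{13}$$

Every feasible $x$ has $B(x)\le Kr(V)/2\le(1+o(1))mL^2/2$. Since $1-\theta-\delta>\kappa^{-1/2}$, the instance is $\kappa$-bounded for large $m$.

**The value of the output.** A membership query for $x$ amounts to minimizing the submodular function $r(S)-x(S)$. This takes polynomially many rank queries (Schrijver, 2000), so we may assume that the algorithm queries $r$. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be its sorted output. We append $n$ rank queries, one for each prefix of this order.

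By (10), with probability $1-o(1)$ every queried set $S$ satisfies $r(S)=r_0(|S|)$, where

$$r_0(s)=\big\lfloor mL\big(1-(1-s/n)^d\big)\big\rfloor+s(2n-s).$$

On this event, feasibility gives $\sum_{j\le s}x_{(j)}\le\sum_{j\le s}c_j$ for every $s$, where

$$c_j=r_0(j)-r_0(j-1)\le Le^{-(d-1)(j-1)/n}+2n.$$

The numbers $\varphi'(x_{(j)})$ are nonnegative and nonincreasing. Convexity and summation by parts therefore give

$$\sum_j\big[\varphi(c_j)-\varphi(x_{(j)})\big]\ge\sum_j\varphi'(x_{(j)})(c_j-x_{(j)})\ge0.$$

Comparing $\sum_j\varphi(c_j)$ with an integral, we obtain

$$f(x)\le(1+o(1))\frac{nL^2}{2(d-1)}\int_0^\infty\big((e^{-t}-\theta)^+\big)^2dt .$$

The integral equals $\int_\theta^1(s-\theta)^2s^{-1}\,ds$, which is at most $(1-\theta)^3/(3\theta)$. Outside the event, the value is at most $\mathrm{OPT}$. By (13), the expected ratio is at most

$$\frac d{d-1}\cdot\frac{(1-\theta)^3}{3\theta(1-\theta-\delta)^2}+o(1). \tag{14}$$

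Letting $m\to\infty$, and then $\delta\to0$ and $d\to\infty$, gives $\alpha^*(\kappa)\le1/(3\sqrt\kappa-3)$.

For the second assertion, take $\kappa=4$, and fix $d$ and $\delta$ so that (14) is below $1/2$ for large $m$. By (13), $\mathrm{OPT}=\Omega(nk^2)$, while $\lambda\le1$. The expected shortfall from $(1-1/e)\mathrm{OPT}$ is then at least $(1/2-1/e)\mathrm{OPT}=\Omega(\lambda nk^2)$. ∎
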